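# Attention Reaches the Bayes Predictor Geometrically Fast Only When Its Heads Match the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the activations of its attention heads add up to the kernel that generates the labels, a Transformer can run functional gradient descent and approach the Bayes predictor at a geometric rate in depth. We prove a converse for attention-only Transformers whose layers are bounded, isotropic and do not overshoot. On a well-conditioned Gaussian process task, $H$ heads can converge faster than every power of the depth *if and only if* the kernel is a combination of $H$ activations and a constant. Activations, temperatures and signed step sizes may all change between layers. One missing head therefore costs exponentially many layers, even when the Bayes predictor is still reached in the limit. The same argument shows that no predetermined schedule of orders and real step sizes gives incremental gradient descent a superpolynomial worst-case rate.

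## 1 Introduction

A Transformer can solve a regression problem from the examples in its prompt. One account of this ability is that each layer performs a step of an iterative solver (von Oswald et al., 2023; Ahn et al., 2023). Cheng, Chen and Sra (2023), henceforth CCS, extended this account to non-linear regression. If the attention activation equals the kernel of the Gaussian process that generates the labels, then each layer is a step of functional gradient descent, and the prediction tends to the Bayes predictor. Parallel heads do the same for a sum of kernels.

These results show that matching is sufficient. They do not say what is lost without it, and at infinite depth nothing need be lost. If the kernel is a sum of two activations, a single head can alternate between them in small steps. A deep network also has many step sizes and temperatures with which it might cancel the errors of this alternation, as high-order splitting methods do. We therefore ask:

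> **(Q1)** *For which kernels can the excess in-context loss fall **geometrically** with depth?*
>
> **(Q2)** *How many **layers** does it take to replace one **head**?*

One obstruction answers both questions. Repeating demonstrations doubles an eigenvalue of every layer, whatever its activation and temperature. This produces a parabola, in a plane of prediction weights, that contains the Bayes predictor and is preserved by every *infinitesimal* attention step. An actual layer takes a straight step, so it errs on the outside of the parabola. Errors of one sign cannot cancel, and they keep accumulating unless the layers match the kernel.

### 1.1 Main Contributions

1. In Theorem 1, we prove a **converse to the constructions of CCS**. Up to an additive constant, the kernels that $H$ isotropic heads learn at a geometric rate are exactly those that one layer can match. Every other kernel leaves excess loss at least $cL^{-C}$ after $L$ layers.
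2. In Theorem 2, we separate $H+1$ heads from $H$ heads, **exponentially in depth**, for linear and exponential activations. If every layer is a functional gradient step, the optimal rate with $H$ heads is $L^{-2}$ up to logarithms.
3. In Theorem 3, we extend the lower bound to **arbitrary query and key matrices**, for worst-case prompts in high dimension.
4. In Theorem 4, we fix the heads and allow **arbitrary real step sizes**. Omitting any one head from each layer already forces a polynomial rate.

| Result | Heads | Weights | Excess loss |
|---|---|---|---|
| Prop. 1 | match the kernel | CCS construction | $\le Ce^{-cL}$ |
| Prop. 2 | placed in series | small steps | $\le CL^{-2}\log^2L$ |
| Thm. 1 | do not match | isotropic | $\ge cL^{-C}$ |
| Thm. 2 | one too few | descent steps | $L^{-2}$ up to logarithms |
| Thm. 3 | do not match | any query and key, $d\gtrsim L^2$ | $\ge cL^{-C}$, worst case |
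| Thm. 4 | one omitted per layer | any real steps | $\ge cL^{-10}$, worst case |

### 1.2 Related Work

Kang et al. (2026) and Yan et al. (2026) construct Transformers that run Richardson iteration for kernel regression. The latter use $O(\log(1/\varepsilon))$ blocks, with MLPs and auxiliary coordinates. Tandon et al. (2026) identify a density-normalized kernel for which softmax attention is Bayes optimal. Like the results of CCS, these give sufficient conditions.

The closest lower bound that we know is the depth bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ of Young (2026) for attention-based neural processes, where $\kappa$ is the condition number. Gatmiry et al. (2024) prove a bound logarithmic in $\kappa$ for linear regression. These bounds measure the cost of conditioning and hold for matched activations too. Ours measure the cost of mismatch and are polynomial in $1/\varepsilon$ at fixed $\kappa$. The lower bounds on heads of Amsel et al. (2024) and Rajaraman et al. (2026) concern a single layer.

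Theorem 4 is also a statement about incremental gradient descent. Gürbüzbalaban et al. (2015), Safran and Shamir (2019) and Rajput et al. (2021) prove lower bounds for constant or polynomially decaying steps. The last of these allows the order to depend on the problem, and leaves variable steps open. We allow all real steps but fix the schedule in advance, and our exponent is weaker. Ryu (2020) proves a related impossibility result for stationary splitting methods without extra memory.

Several ingredients are classical. An explicit Euler step changes a quadratic invariant by a quadratic expression in the step (Cooper, 1987). Treating iterates as polynomials in the problem data is a standard route to lower bounds (Arjevani and Shamir, 2016). The subspace argument for Theorem 3 is that of Knill, Laflamme and Viola (2000). Our contribution is a quadratic invariant shared by all activations, and the converse that follows from it.

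## 2 Setup: Gaussian process regression with multi-head attention

**Input Data.** A prompt has demonstrations $(x^{(i)},y^{(i)})$, $i=1,\dots,n$, and a query $x^{(n+1)}$. The covariates $X=[x^{(1)}\cdots x^{(n+1)}]$ are unit vectors in $\mathbb R^d$. Given $X$, the $n+1$ labels have law $\mathcal N(0,\mathbb K)$, where
$$\mathbb K_{ij}=k(\langle x^{(i)},x^{(j)}\rangle),\qquad k(t)=\sum_{j\ge0}k_jt^j,\qquad k_j\ge0,\qquad k(0)<k(1)<\infty .$$

**Transformers with several heads.** As in Propositions 1–3 and Theorem 1 of CCS, the value matrices act only on the row of labels. Put $Y_0=[y^{(1)}\cdots y^{(n)}\ 0]$ and $M=\mathrm{diag}(I_n,0)$. Layer $\ell=1,\dots,L$ computes
$$Y_\ell=Y_{\ell-1}-Y_{\ell-1}M\,\mathbb G_\ell,\tag{2.1}$$
where $[\mathbb G_\ell]_{ij}=g_\ell(x^{(i)},x^{(j)})$ and
$$g_\ell(x,x')=r^0_\ell+\sum_{s=1}^H r^s_\ell\,\sigma^s_\ell\big(\langle B^s_\ell x,C^s_\ell x'\rangle\big).$$
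The prediction is $-[Y_L]_{n+1}$. The term $r^0_\ell$ is a free uniform head. Setting it to zero gives the model of CCS, so our lower bounds cover that model.

We call the Transformer *isotropic* if $(B^s_\ell)^\top C^s_\ell=b^s_\ell I$ for scalars $b^s_\ell$. This is the form of the stationary points in Theorem 1 of CCS, and the form that most of their training runs approach. In this case we write $g_\ell$ as a function of $t=\langle x,x'\rangle$.

**The Excess In-Context Loss.** Let $\mathcal E(X)$ be the mean squared prediction error given $X$, minus that of the Bayes predictor. The excess in-context loss is $\mathcal E=\mathbb E[\mathcal E(X)]$. Constants $c,C>0$ may change from line to line. They may depend on the task and on $H,\mathcal A,R$ below, but never on $L$ or on the weights.

### 2.1 Distributional Assumptions

**Assumption 1.** Fix $m\ge5$, $n\ge7$ and $d\ge m+1$. Draw tokens $\xi_0,\dots,\xi_m$ independently and uniformly from the sphere, and condition on their Gram matrix being $\succeq\frac12I$. The query is $\xi_0$. The covariates of the demonstrations are drawn uniformly, with replacement, from $\xi_1,\dots,\xi_m$.

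This law satisfies the rotation-invariance assumptions of CCS. The conditioning rules out nearly singular kernel matrices of distinct tokens as a cause of slow convergence.

### 2.2 Architectural Assumptions

**Assumption 2.** The activations belong to a finite set $\mathcal A$ of continuous functions. Each $\sigma\in\mathcal A$ agrees on $[0,\infty)$ and on $(-\infty,0]$, respectively, with functions $\sigma_+$ and $\sigma_-$ that are real-analytic on $\mathbb R$.

The linear, ReLU and exponential activations qualify, as do sigmoid and GELU. Softmax is treated in Remark 1.

**Assumption 3.** For a fixed $R>0$, we have $|r^s_\ell|\le R$ and $\|(B^s_\ell)^\top C^s_\ell\|\le R$. Moreover, no layer *overshoots*: $g_\ell(x,x)-g_\ell(x,x')\le\frac12$ for all unit vectors $x,x'$.

The last condition holds if $|g_\ell|\le\frac14$. For comparison, gradient descent with its standard step size has $|g_\ell|\le1/n$. Assumptions 1–3 are in force everywhere except in Theorem 4.

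**Definition 1.** A function on $[-1,1]$ is *$H$-composite* if it equals $\alpha_0+\sum_{s=1}^H\alpha_s\sigma^s(b^st)$ for some $\alpha_s\in\mathbb R$, $\sigma^s\in\mathcal A$ and $|b^s|\le R$.

## 3 Transformers *can* reach the Bayes predictor with heads in parallel or in series.

Write $\hat{\mathbb K}$ and $\hat{\mathbb G}_\ell$ for the top-left $n\times n$ blocks of $\mathbb K$ and $\mathbb G_\ell$. Write $\nu$ and $\nu_\ell$ for the first $n$ entries of their last columns.

By Lemma 1 in Appendix A, the prediction is $\sum_iy^{(i)}w_L^i$, where
$$w_0=0,\qquad w_\ell=w_{\ell-1}+\nu_\ell-\hat{\mathbb G}_\ell w_{\ell-1}.\tag{3.1}$$
Here the layers are numbered from last to first, and we keep this numbering from now on. The iterates and the Bayes weights $w^*$ lie in the space $\mathcal S$ of vectors that are constant on copies of a token. On $\mathcal S$, the spectrum of $\hat{\mathbb K}$ lies in $[\lambda,nk(1)]$, where $\lambda=(k(1)-k(0))/2$.

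### 3.1 Heads in parallel

The first statement is the construction of CCS, with its rate made explicit.

**Proposition 1.** *If $k$ is $H$-composite, some isotropic $H$-head Transformer has $\mathcal E(X)\le k(1)e^{-cL}$ for every $X$ in the support, with $c$ independent of $d$.*

*Proof.* Take $g_\ell=hk$, with $0<h\le1/(nk(1))$ small enough for Assumption 3. Then $w_L-w^*=-(I-h\hat{\mathbb K})^Lw^*$. By Lemma 1,
$$\mathcal E(X)\le(1-h\lambda)^{2L}\,w^{*\top}\hat{\mathbb K}w^*\le k(1)(1-h\lambda)^{2L}.\qquad\blacksquare$$

### 3.2 Heads in series

A standard splitting argument shows that one head suffices in the limit.

**Proposition 2.** *If $k$ is $H'$-composite for some $H'$, then for each $L\ge2$ some isotropic one-head Transformer has $\mathcal E(X)\le CL^{-2}\log^2L$ for every $X$ in the support.*

*Proof.* We may assume that $L$ is large. Cycle through the layers $h(\alpha_0/H'+\alpha_s\sigma^s(b^st))$, $s=1,\dots,H'$, whose sum is $hk$. One cycle maps $w\in\mathcal S$ to
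$$w-h\hat{\mathbb K}(w-w^*)+O\big(h^2(1+\|w\|)\big).$$
Since $\|w^*\|\le C$, for small $h$ it turns an error of norm $e$ into one of norm at most $(1-h\lambda/2)e+Ch^2$. After $T=\lfloor L/H'\rfloor$ cycles the error is at most $Ce^{-h\lambda T/2}+Ch$. Take $h=2\log T/(\lambda T)$, and set the remaining layers to zero. ∎

**Remark 1.** Softmax heads do not reach the Bayes loss on this task at any rate. Their columns sum to one, so by (3.1) the sum $\mathbf 1^\top w_L$ does not depend on the prompt. Hence $\mathcal E\ge(\lambda/n)\operatorname{Var}(\mathbf 1^\top w^*)$. This variance is positive, since $\mathbf 1^\top w^*=k(\langle\xi_0,\xi_1\rangle)/k(1)$ when all demonstrations use $\xi_1$.

## 4 Depth Lower Bounds

We now show that no choice of layers closes the gap between Propositions 1 and 2.

### 4.1 Theorem 1: Matching is necessary for geometric convergence.

**Theorem 1.** *If $k$ is not $H$-composite, there are $c,C>0$ such that every isotropic Transformer with $H$ heads and $L\ge1$ layers has*
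$$\mathcal E\ge cL^{-C}.$$

The proof is in Appendix B. Together with Proposition 1, this gives a dichotomy. The optimal excess loss decays at least geometrically if $k$ is $H$-composite, and at best polynomially otherwise. Intermediate rates such as $e^{-\sqrt L}$ do not occur.

**Case Study: ReLU attention on linear functions.** Let $\mathcal A=\{\mathrm{relu}\}$ and $k(t)=t=\mathrm{relu}(t)-\mathrm{relu}(-t)$. This kernel is 2-composite. It is not 1-composite, because $\mathrm{relu}(bt)$ is constant on half of $[-1,1]$. So two ReLU heads reach excess loss $\varepsilon$ in $O(\log(1/\varepsilon))$ layers. For one isotropic head, the least sufficient depth is $(1/\varepsilon)^{\Theta(1)}$.

### 4.2 Theorem 2: One head is worth exponentially many layers.

Call an isotropic Transformer a *descent Transformer* if every $g_\ell$ is a power series with non-negative coefficients and $g_\ell(1)\le1/n$. Each of its layers is a stable functional gradient step in the RKHS of that layer's own kernel.

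**Theorem 2.** *Let $\mathcal A$ consist of the linear and exponential activations. Let $k$ be a combination, with positive coefficients, of $H+1$ distinct members of $\{t\}\cup\{e^{\beta t}:0<\beta\le R\}$. Then $k$ is $(H+1)$-composite but not $H$-composite. For $L\ge2$, the infimum of $\mathcal E$ over descent Transformers with $H$ heads and $L$ layers satisfies*
$$\frac{c}{L^2(\log L)^{C}}\le\inf\mathcal E\le\frac{C(\log L)^2}{L^2}.$$

The proof is in Appendix C. By Proposition 1 and Theorem 1, every isotropic $H$-head Transformer needs $e^{\Omega(L)}$ layers to attain the loss that $H+1$ heads attain in $L$ layers. Among descent Transformers, the plain alternation of Proposition 2 is optimal up to logarithms.

### 4.3 Theorem 3: General query and key matrices do not help in high dimension.

**Theorem 3.** *Suppose that $k$ is not $H$-composite. There are $c,C>0$, independent of $d$, with the following property. If $d>m(HL+1)(2HL+1)$, then every Transformer with $H$ heads and $L$ layers, isotropic or not, has $\mathcal E(X)\ge cL^{-C}$ for some $X$ in the support.*

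The proof is in Appendix D. Worst-case excess loss $\varepsilon$ thus requires depth $c\min\{\varepsilon^{-1/C},\sqrt d\}$. Matched heads need depth $O(\log(1/\varepsilon))$ in every dimension.

### 4.4 Theorem 4: With fixed heads, no step sizes make up for an omitted head.

We now drop Assumptions 1–3 and take $n=2$ and $H\ge2$. Let $\mathcal C$ be the set of tuples $(\mathbb K^1,\dots,\mathbb K^H)$ of positive semidefinite $3\times3$ matrices whose sum $\mathbb K$ satisfies $\frac12I\preceq\mathbb K\preceq I$. The labels have covariance $\mathbb K$, and the layers are (2.1) with $\mathbb G_\ell=\sum_sr^s_\ell\mathbb K^s$.

This is the setting of Proposition 3 of CCS. For instance, linear heads that read disjoint blocks of three coordinates realize all of $\mathcal C$, with distinct covariates in the unit ball. Taking every $r^s_\ell=1$ gives excess loss at most $4^{-L}$ on $\mathcal C$.

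**Theorem 4.** *Let $r_1,\dots,r_L\in\mathbb R^H$ be any vectors that each have a zero entry. Then some tuple in $\mathcal C$ has excess loss at least $cL^{-10}$, where $c>0$ depends only on $H$.*

The proof is in Appendix E. To read this as a result in optimization, put $f_s(w)=\frac12w^\top\hat{\mathbb K}^sw-\langle\nu^s,w\rangle$ and $f=\sum_sf_s$. Then (3.1) becomes
$$w_\ell=w_{\ell-1}-\sum_sr^s_\ell\nabla f_s(w_{\ell-1}),$$
and the excess loss is $2(f(w_L)-\min f)$. So **no predetermined schedule of proper minibatches and step sizes has a superpolynomial worst-case rate**. This includes long and negative steps, and it holds already for convex quadratics in two variables whose sum has condition number at most 2.

## 5 Summary and Future Directions

In the model above, matching the kernel is exactly the condition for geometric convergence. Heads in series reach the same predictor as heads in parallel, but need exponentially more layers. Our proofs leave several cases open.

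- **Covariate transformations and extra memory.** The lower bounds assume that layers update one label coordinate. They do not cover the covariate transformations in Theorem 2 of CCS, MLPs, or auxiliary coordinates.
- **Weaker hypotheses.** Theorem 1 uses repeated tokens and excludes overshooting. Theorem 4 needs neither condition but fixes the heads. We do not know whether one theorem covers both, or whether Theorem 3 holds in fixed dimension.
- **Sharp exponents.** We determined the exponent only for descent Transformers. Negative steps might improve it, although it must remain finite.

# Appendix

## A Reformulating the Excess Loss

**Lemma 1.** *(a) For any matrices $\mathbb G_\ell$ in (2.1), the prediction weights are given by (3.1), with the layers in reverse order. If $\hat{\mathbb K}w^*=\nu$, then*
$$\mathcal E(X)=(w_L-w^*)^\top\hat{\mathbb K}(w_L-w^*)\ge\frac{\|\hat{\mathbb K}w_L-\nu\|^2}{\|\hat{\mathbb K}\|}.\tag{A.1}$$

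*(b) Under Assumption 1, every $w_\ell$ lies in $\mathcal S$. If $g$ is a power series with summable non-negative coefficients, the matrix $[g(\langle x^{(i)},x^{(j)}\rangle)]_{i,j\le n}$ preserves $\mathcal S$, and its spectrum on $\mathcal S$ lies in $[\frac12(g(1)-g(0)),\,ng(1)]$. In particular, we may take $w^*\in\mathcal S$, and then $\|w^*\|\le\sqrt n\,k(1)/\lambda$.*

*Proof.* (a) Let $\hat Y_\ell$ be the first $n$ entries of $Y_\ell$. In the numbering of (2.1), we have $\hat Y_\ell=\hat Y_{\ell-1}(I-\hat{\mathbb G}_\ell)$, and layer $\ell$ adds $\hat Y_{\ell-1}\nu_\ell$ to the prediction. The prediction is therefore
$$\hat Y_0\Big(\nu_1+(I-\hat{\mathbb G}_1)\big(\nu_2+(I-\hat{\mathbb G}_2)(\cdots)\big)\Big).$$
Evaluating from the inside gives (3.1). The Bayes predictor is $\hat Y_0w^*$, and its error is independent of $\hat Y_0$ given $X$. This proves the equality in (A.1). The inequality follows from $\hat{\mathbb K}^2\preceq\|\hat{\mathbb K}\|\hat{\mathbb K}$.

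(b) Copies of a token give equal rows of $\mathbb G_\ell$ and of $\mathbb K$. Hence $w_\ell\in\mathcal S$ and $\nu\in\mathcal S$. Let $\Gamma\succeq\frac12I$ be the Gram matrix of the distinct demonstration tokens. For $j\ge1$, the Schur product theorem gives
$$\Gamma^{\circ j}-\tfrac12I=(\Gamma-\tfrac12I)\circ\Gamma^{\circ(j-1)}\succeq0.$$
So $g(\Gamma)\succeq\frac12(g(1)-g(0))I$, where $g$ acts entrywise. The matrix in the statement is $E\,g(\Gamma)E^\top$, where the incidence matrix $E$ has range $\mathcal S$ and satisfies $E^\top E\succeq I$. This gives the lower bound on the spectrum. The upper bound holds because all entries have modulus at most $g(1)$. ∎

## B Theorem 1: Matching is necessary for geometric convergence.

Let $J=\{\tau:0.04\le|\tau|\le0.08\}$, with the uniform probability measure. For a function $g$, put $\mu_g(\tau)=g(1)-g(\tau)$. On $J$ we have $\mu_k\ge0.92\,(k(1)-k(0))>0$. Define $v^*=k'/\mu_k$ on $J$, and note that $v^*(\tau)>0$ for $\tau>0$.

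### B.1 Proof of Theorem 1

**The test prompts.** With probability $m^{-n}$, the covariates of the demonstrations are, in order,
$$\xi_1,\ \xi_2,\ \xi_3,\ \xi_3,\ \xi_4,\ \xi_4,\ \xi_5,\dots,\xi_5 .$$
On this event, the residual $F=\hat{\mathbb K}w_L-\nu$ is a function of the vector $\theta\in\mathbb R^{15}$ of inner products among $\xi_0,\dots,\xi_5$.

For $\tau\in J$ and $0<\rho\le0.01$, consider the cube $\Theta_\tau=\tau\mathbf 1+[-\rho,\rho]^{15}$. Each of its points gives a $6\times6$ Gram matrix that is $\succeq0.55\,I$.

The off-diagonal entries of the Gram matrix of all $m+1$ tokens have density proportional to $\det^{(d-m-2)/2}$ on the set where that matrix is $\succeq\frac12I$. This density is bounded below on that set. If $\theta\in\Theta_\tau$ and the remaining inner products are at most $0.05/m$ in modulus, the matrix belongs to the set. So the density of $\theta$ is bounded below on $\Theta_\tau$, uniformly in $\tau$. By (A.1),
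$$\|F\|_{L^2(\Theta_\tau)}\le C\sqrt{\mathcal E}\qquad(\tau\in J).\tag{B.1}$$

**Small loss gives small derivatives.** For real $t$ within $0.02$ of $\tau$, the function $\sigma(bt)$ equals $\sigma_+(bt)$ or $\sigma_-(bt)$, according to the sign of $b\tau$. The finitely many functions $\sigma_\pm$ are holomorphic and bounded on a common complex neighborhood of $[-R,R]$.

Hence, for a small fixed $\rho$, all entries of $\mathbb G_\ell$ and $\mathbb K$ extend holomorphically to a neighborhood of the closed polydisc of radius $2\rho$ about $\tau\mathbf 1$, and are bounded there by $C$. By (3.1), $\|F\|\le e^{CL}$ on this polydisc. Apply Lemma 4 and (B.1), with $T$ a large constant multiple of $L$. We obtain
$$\|\partial^\alpha F(\tau\mathbf 1)\|\le CL^C\sqrt{\mathcal E}+Ce^{-L}\qquad(|\alpha|\le2,\ \tau\in J).\tag{B.2}$$

**A two-dimensional recursion.** Restrict $\theta$ to the line on which all inner products equal $\tau$, except that
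$$\langle\xi_0,\xi_1\rangle=\langle\xi_1,\xi_3\rangle=\langle\xi_2,\xi_4\rangle=\tau+t .$$
For $w\in\mathbb R^n$, put $P=w^1-w^2$ and $Q=w^3+w^4-w^5-w^6$.

Let $g$ be any function, let $\hat{\mathbb G}$ and $\nu_g$ be its blocks on this prompt, and put $e=\hat{\mathbb G}w-\nu_g$. Write $\mu=\mu_g(\tau)$ and $\delta=g(\tau+t)-g(\tau)$. Subtracting rows gives
$$e^1-e^2=\mu P+\delta Q-\delta,\qquad e^3-e^5=e^4-e^6=\delta P+\mu Q.\tag{B.3}$$
Apply this with $g=g_\ell$. The recursion (3.1) gives
$$\begin{aligned}P_\ell&=(1-\mu_\ell)P_{\ell-1}-\delta_\ell Q_{\ell-1}+\delta_\ell,\\ Q_\ell&=(1-2\mu_\ell)Q_{\ell-1}-2\delta_\ell P_{\ell-1}.\end{aligned}\tag{B.4}$$
The factor 2 comes from the repeated tokens and does not depend on $g_\ell$.

We have $\delta_\ell=u_\ell t+O(t^2)$, where $u_\ell=g_\ell'(\tau)$. By induction, $P_\ell=v_\ell t+O(t^2)$ and $Q_\ell=-z_\ell t^2+O(t^3)$, where $v_0=z_0=0$ and
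$$v_\ell=(1-\mu_\ell)v_{\ell-1}+u_\ell,\qquad z_\ell=(1-2\mu_\ell)z_{\ell-1}+2u_\ell v_{\ell-1}.\tag{B.5}$$
Now apply (B.3) with $g=k$ and $w=w_L$:
$$\begin{aligned}F^1-F^2&=\mu_k\,(v_L-v^*)\,t+O(t^2),\\ F^3-F^5&=\mu_k\,(v^*v_L-z_L)\,t^2+O(t^3).\end{aligned}\tag{B.6}$$

**Conclusion.** We apply Lemma 2 to (B.5), as functions of $\tau\in J$. Its hypothesis (i) holds because $\mu_\ell\le\frac12$ by Assumption 3. Hypothesis (ii) is Lemma 3. Combining its conclusion with (B.6) and (B.2) gives
$$cL^{1-2N}\le CL^C\sqrt{\mathcal E}+Ce^{-L}.$$
This proves the theorem for all $L$ at least some $L_0$. A shallower Transformer can be padded to depth $L_0$ with zero layers, which settles the remaining cases. ∎

### B.2 Key Lemmas

**Lemma 2 (The parabola).** *Let $v^*$ and $\mu_\ell,u_\ell$, for $1\le\ell\le L$, be bounded measurable real functions on a probability space. Write $\|\cdot\|_\infty$ for the supremum norm, and assume $\|v^*\|_\infty>0$. Define $v_\ell,z_\ell$ by (B.5). Suppose that, for some $\gamma>0$, some $N\ge1$ and all $\ell$,*

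*(i) $\Pi_\ell:=\prod_{i=\ell+1}^L(1-2\mu_i)\ge0$ everywhere;*

*(ii) $\|u_\ell-v^*\mu_\ell\|_2\ge\gamma\|\mu_\ell\|_\infty^N$.*

*Then, with $c>0$ depending only on $\gamma$, $N$ and $\|v^*\|_\infty$,*
$$\varepsilon:=\max\big\{\|v_L-v^*\|_\infty,\ \|v^*v_L-z_L\|_\infty\big\}\ge cL^{1-2N}.$$

*Proof.* Put $\Delta_\ell=v_\ell-v_{\ell-1}=u_\ell-\mu_\ell v_{\ell-1}$. Then
$$v_\ell^2=(1-2\mu_\ell)v_{\ell-1}^2+2u_\ell v_{\ell-1}+\Delta_\ell^2.$$
Subtract the recursion for $z_\ell$. The gap $D_\ell=v_\ell^2-z_\ell$ to the parabola $z=v^2$ satisfies $D_\ell=(1-2\mu_\ell)D_{\ell-1}+\Delta_\ell^2$. Since $D_0=0$,
$$D_L=\sum_{\ell=1}^L\Pi_\ell\,\Delta_\ell^2,\tag{B.7}$$
and by (i) every term is non-negative.

We may assume $\varepsilon\le1$. Put $\eta=(\|v^*\|_\infty+2)\varepsilon$. Then $|v_L-v^*|\le\sqrt\eta$, and
$$D_L=v_L(v_L-v^*)+(v^*v_L-z_L)\le\eta .$$
Write $\bar\mu_\ell=\|\mu_\ell\|_\infty$. Let $j\in\{1,\dots,L\}$ be the least index with $\sum_{\ell>j}\bar\mu_\ell\le\frac14$. For $\ell\ge j$ we have $\Pi_\ell\ge1-2\sum_{i>j}\bar\mu_i\ge\frac12$. So (B.7) gives $\sum_{\ell\ge j}\Delta_\ell^2\le2\eta$ everywhere. By Cauchy–Schwarz,
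$$|v_{\ell-1}-v^*|\le\sqrt{2L\eta}+\sqrt\eta\le3\sqrt{L\eta}\qquad(j\le\ell\le L).$$

If $j=1$, then $v_0=0$ gives $\eta\ge\|v^*\|_\infty^2/(9L)$, which suffices.

If $j>1$, then $S:=\sum_{\ell\ge j}\bar\mu_\ell>\frac14$. Note that $u_\ell-v^*\mu_\ell=\Delta_\ell+\mu_\ell(v_{\ell-1}-v^*)$. By convexity and (ii),
$$\gamma S^NL^{1-N}\le\gamma\sum_{\ell\ge j}\bar\mu_\ell^N\le\sum_{\ell\ge j}\|\Delta_\ell\|_2+3S\sqrt{L\eta}\le(\sqrt2+3S)\sqrt{L\eta}\le9S\sqrt{L\eta}.$$
Hence $9\sqrt{L\eta}\ge\gamma(4L)^{1-N}$, as required. ∎

**Lemma 3 (Quantitative mismatch).** *Suppose that $k$ is not $H$-composite. There are $\gamma>0$ and $N\ge1$ such that every isotropic $H$-head layer $g$ satisfies*
$$\|g'-v^*\mu_g\|_{L^2(J)}\ge\gamma\|\mu_g\|^N_{L^\infty(J)}.$$

*Proof.* We use the Łojasiewicz inequality in the following form (Bierstone and Milman, 1988, Theorem 6.4). Let $\Phi,\Psi$ be real-analytic on $\mathbb R^p$, and suppose that every zero of $\Phi$ in a compact box is a zero of $\Psi$. Then $|\Phi|\ge c|\Psi|^N$ on the box, for some $c>0$ and $N\ge1$.

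There are finitely many choices of activations and of signs of the $b^s$, and $\mu_g$ is uniformly bounded. It therefore suffices to treat one choice. The parameters $(r^s,b^s)_{s=1}^H$ then range over a compact box. On each interval of $J$, both $\mu_g(\tau)$ and $g'(\tau)$ are given by expressions in the $\sigma_\pm$ that are jointly analytic in $\tau$ and the parameters. So
$$\Phi=\|g'-v^*\mu_g\|_2^2,\qquad\Psi=\|\mu_g\|_2^2+\|g'\|_2^2$$
are restrictions to the box of real-analytic functions on $\mathbb R^{2H}$. Differentiation gives
$$\Big(\frac{\mu_g}{\mu_k}\Big)'=-\frac{g'-v^*\mu_g}{\mu_k}.\tag{B.8}$$

Suppose that $\Phi=0$. By (B.8), $\mu_g=\omega_\pm\mu_k$ on the two intervals of $J$, for constants $\omega_\pm$. By analyticity and continuity, these identities extend to $[0,1]$ and $[-1,0]$. Since $\mu_k(0)>0$, the two constants have a common value $\omega$. If $\omega\ne0$, then $k$ differs from $g/\omega$ by a constant and is $H$-composite, contrary to assumption. So $\omega=0$, and $\Psi=0$.

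It follows that $\Phi\ge c\Psi^N$. Finally, $\|\mu_g\|_\infty^2\le C\Psi$, because $\mu_g'=-g'$ and $J$ is a union of two intervals. ∎

**Lemma 4 (Derivatives from mean squares).** *Let $f$ be holomorphic near the closed polydisc of radius $2\rho$ about $0\in\mathbb C^p$, with $|f|\le\Lambda$ on it. There is $C=C(p,\rho)$ such that, for every integer $T\ge2$ and every $|\alpha|\le2$,*
$$|\partial^\alpha f(0)|\le CT^C\big(\|f\|_{L^2([-\rho,\rho]^p)}+\Lambda2^{-T}\big).$$

*Proof.* Rescale so that $\rho=1$. Let $f_T$ be the part of the Taylor series with degree at most $T$ in each variable. Then $\partial^\alpha f(0)=\partial^\alpha f_T(0)$, and Cauchy's estimates give $|f-f_T|\le p2^p\Lambda2^{-T}$ on the cube.

Expand $f_T$ in the orthonormal tensor Legendre basis. It has $(T+1)^p$ coefficients, each at most $\|f_T\|_{L^2}$ in modulus. Each basis element is bounded by $(T+1)^{p/2}$ on the cube. By Markov's inequality, its derivatives of order at most two are bounded by $T^4(T+1)^{p/2}$. Summing over the basis proves the claim. ∎

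## C Theorem 2: One head is worth exponentially many layers.

The kernel is $(H+1)$-composite by definition. For large $L$, the construction of Proposition 2 is a descent Transformer, which gives the upper bound.

**The kernel is not $H$-composite.** Fix either interval of $J$, and choose $a$ and $h>0$ so that $a,a+h,\dots,a+(2H+1)h$ lie in it. Define the Hankel matrix
$$\mathsf H(g)=\big[g(a+(i+j+1)h)-g(a+(i+j)h)\big]_{i,j=0}^H .$$
Constants give the zero matrix. For $\beta\ne0$, the function $e^{\beta t}$ gives a non-zero multiple of $\zeta_\beta\zeta_\beta^\top$, where $\zeta_\beta=(e^{i\beta h})_{i=0}^H$ and $i$ is the row index. The function $t$ gives $h\,\zeta_0\zeta_0^\top$.

So $\mathsf H(g)$ has rank at most $H$ for every $H$-composite $g$. On the other hand, $\mathsf H(k)$ is invertible, because the vectors $\zeta_\beta$ for $H+1$ distinct values of $\beta$ form an invertible Vandermonde matrix.

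**Lemma 3 holds with $N=1$.** Suppose not. After rescaling, we obtain $H$-composite functions $g_i$ with $\|\mu_{g_i}\|_\infty=1$ and $\|g_i'-v^*\mu_{g_i}\|_2\to0$. Pass to a subsequence on which the supremum is attained in the same interval of $J$. By (B.8), a further subsequence of $\mu_{g_i}$ converges uniformly on that interval to $\omega\mu_k$, with $\omega\ne0$. The singular matrices $\mathsf H(g_i)$ then converge to the invertible matrix $\omega\mathsf H(k)$, which is impossible.

**The residual is bounded independently of $L$.** Use the test prompts of Appendix B, with $2\rho\le1/(4n)$. For a descent layer, put $\kappa_\ell=g_\ell(1)-g_\ell(0)$. Since its Taylor coefficients are non-negative, $|g_\ell-g_\ell(0)|\le\kappa_\ell$ on the closed unit disc. Also $|g_\ell'|\le\kappa_\ell$ on the disc of radius $\frac12$.

At $\theta=\tau\mathbf 1$, Lemma 1(b) places the spectrum of $\hat{\mathbb G}_\ell$ on $\mathcal S$ in $[\kappa_\ell/2,1]$. Within the polydisc of radius $2\rho$, this matrix changes by at most $2\rho n\kappa_\ell\le\kappa_\ell/4$ in operator norm. Therefore $\|I-\hat{\mathbb G}_\ell\|\le1-\kappa_\ell/4$ on the complexification of $\mathcal S$.

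The first basis vector $e_1$ lies in $\mathcal S$, because $\xi_1$ occurs once. Each entry of $\nu_\ell-\hat{\mathbb G}_\ell e_1$ is a difference of two values of $g_\ell$, so it has modulus at most $2\kappa_\ell$. By (3.1),
$$\|w_\ell-e_1\|\le(1-\kappa_\ell/4)\|w_{\ell-1}-e_1\|+2\sqrt n\,\kappa_\ell .$$
By induction, $\|w_\ell-e_1\|\le8\sqrt n$. Thus $\|F\|\le C$ on the polydisc.

**Conclusion.** Apply Lemma 4 with $T=\lceil3\log_2L\rceil$, and Lemma 2 with $N=1$. By (B.1) and (B.6),
$$c/L\le C(\log L)^C\big(\sqrt{\mathcal E}+L^{-3}\big).$$
This gives the lower bound for large $L$. Padding with zero layers gives the remaining cases. ∎

## D Theorem 3: General query and key matrices do not help in high dimension.

Let $W_1,\dots,W_T$, with $T=HL$, be the matrices $(B^s_\ell)^\top C^s_\ell$. We find an $(m+1)$-dimensional subspace on which all of their bilinear forms are multiples of the inner product.

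Choose $(T+1)m+1$ unit vectors $e_i$ one at a time, each orthogonal to $e_{i'}$, $W_je_{i'}$ and $W_j^\top e_{i'}$ for all $i'<i$ and all $j$. This is possible because there are at most $(2T+1)(T+1)m<d$ linear constraints.

Tverberg's theorem (1966) states that any $(T+1)m+1$ points of $\mathbb R^T$ can be partitioned into $m+1$ groups whose convex hulls have a common point. Apply it to the points $(e_i^\top W_je_i)_{j=1}^T$. Let $I_0,\dots,I_m$ be the groups and $b$ the common point. Let $(\pi_i)_{i\in I_a}$ be convex weights that represent $b$ in group $I_a$.

Let $U$ have columns $\sum_{i\in I_a}\sqrt{\pi_i}\,e_i$, for $a=0,\dots,m$. Then
$$U^\top U=I,\qquad U^\top W_jU=b_jI,\qquad|b_j|\le R .$$
On prompts of the form $UX$, the Transformer therefore acts as an isotropic Transformer in dimension $m+1$ that satisfies Assumptions 2 and 3.

Theorem 1 in dimension $m+1$ bounds the average of $\mathcal E(UX)$ below by $cL^{-C}$, with constants independent of $d$. Some $X$ attains at least the average. The prompt $UX$ lies in the support because $U$ preserves inner products. ∎

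## E Theorem 4: With fixed heads, no step sizes make up for an omitted head.

**Small loss gives small derivatives.** Let $\bar{\mathcal E}$ be the largest excess loss on $\mathcal C$. The residual $F=\hat{\mathbb K}w_L-\nu$ is a polynomial of degree at most $L+1$ in the entries of the $\mathbb K^s$. By (A.1), $\|F\|^2\le\bar{\mathcal E}$ on $\mathcal C$.

The set $\mathcal C$ is compact and convex, with non-empty interior among tuples of symmetric matrices. On any such set, every polynomial $f$ satisfies
$$\sup\|\nabla f\|\le C(\deg f)^2\sup|f|,$$
where $C$ depends only on the set (Wilhelmsen, 1974). Applying this twice gives
$$\|\partial^\alpha F\|\le CL^4\sqrt{\bar{\mathcal E}}\quad\text{on }\mathcal C,\qquad|\alpha|\le2.\tag{E.1}$$

**Neutralizing the long steps.** We choose a probability vector $p\in\mathbb R^H$ so that $\mu_\ell=\frac12\langle r_\ell,p\rangle$ satisfies hypothesis (i) of Lemma 2. If all $r^s_\ell<1$, any $p$ works.

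Otherwise, let $j$ be the largest index for which some $r^s_j\ge1$. Put mass $1/r^s_j$ on that head, and the remaining mass on a head that layer $j$ omits. Then $1-2\mu_j=0$, while $1-2\mu_\ell>0$ for $\ell>j$. So $\Pi_\ell=0$ for $\ell<j$ and $\Pi_\ell>0$ for $\ell\ge j$.

**The two-dimensional recursion.** The tuple $\mathbb K^s=p_s\,\mathrm{diag}(\frac12,1,1)$ lies in $\mathcal C$. Fix one head $s$, and add to $\mathbb K^s$ the matrix
$$t\begin{bmatrix}0&\sqrt2&1\\ \sqrt2&0&0\\ 1&0&0\end{bmatrix}.$$
This line may leave $\mathcal C$, but we use only derivatives at $t=0$.

With $P=w^1$ and $Q=\sqrt2\,w^2$, the recursion (3.1) is exactly (B.4) with $\delta_\ell=r^s_\ell t$. So (B.5) holds with $u_\ell=r^s_\ell$. Moreover,
$$\begin{aligned}F^1&=\tfrac12P_L+tQ_L-t=\tfrac12(v_L-2)\,t+O(t^2),\\ \sqrt2\,F^2&=2tP_L+Q_L=(2v_L-z_L)\,t^2+O(t^3).\end{aligned}\tag{E.2}$$

**Conclusion.** Apply Lemma 2 on the set of heads $s\in\{1,\dots,H\}$, with the uniform measure and $v^*=2$. At a head that layer $\ell$ omits, $|u_\ell-v^*\mu_\ell|=2|\mu_\ell|$. Hence hypothesis (ii) holds with $N=1$ and $\gamma=2/\sqrt H$.

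By Lemma 2, (E.2) and (E.1), we have $c/L\le CL^4\sqrt{\bar{\mathcal E}}$. Therefore $\bar{\mathcal E}\ge cL^{-10}$. ∎
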